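# The Minimax Rate for Stochastic Frontiers with Many Efficient Firms and Bounded, Time-Varying Inefficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the level of a production frontier can be estimated from a panel of $N$ firms and $T$ periods when at least a share $\delta$ of the firms is fully efficient. No distribution is specified, and positive inefficiencies may be arbitrarily small. The noise is a martingale difference with bounded conditional variance. Inefficiencies are fixed effects that may vary over time, are bounded by a constant multiple of the noise scale, and have no interior peak shorter than $\ell$ periods. For fixed $\delta\le 1/4$, and input coefficients that are known or estimated accurately enough, the minimax rate is

$$\frac{1}{\sqrt T(\log N)^{3/2}}+\frac1{T\ell}.$$

The second term is a limit of identification. It is $T^{-1}$ under arbitrary time variation and $T^{-2}$ for constant, monotone or U-shaped paths. We also obtain the dependence on $\delta$ when $\log(1/\delta)$ is at most a small multiple of $\min\{T,\log N\}$. Further results cover firms that are efficient only in spells and, for known coefficients, time-invariant inefficiency of unbounded size.

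**Keywords** Panel Data, Fixed Effect Stochastic Frontier Model, Zero Inefficiency, Time-Varying Inefficiency, Minimax Rate, Partial Identification.

## 1 Introduction

Inefficiency is a distance from a frontier, so measuring it requires the level of that frontier. The stochastic frontier (SF) model of Aigner, Lovell and Schmidt (1977) obtains the level from distributional assumptions. Schmidt and Sickles (1984) avoid these assumptions by taking the largest estimated fixed effect in a panel; see also Park, Sickles and Simar (1998). Their approach needs a long panel and constant inefficiency, and the second requirement becomes less credible as the first is met. Cornwell, Schmidt and Sickles (1990) and Battese and Coelli (1992) therefore allow parametric time paths.

Another source of information is that many firms may be fully efficient. Kumbhakar, Parmeter and Tsionas (2013) model this parametrically. Jung (2019), developed further in Horrace, Jung and Lee (2023), selects the efficient firms by the adaptive LASSO and pools them to estimate the frontier. Jung's oracle theory assumes constant inefficiency and a gap: the smallest positive inefficiency must be large relative to $(\log N)/\sqrt T$. That paper closes by asking for a zero inefficiency model with time-varying inefficiency, preferably one in which no firm has to be efficient throughout.

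This paper finds the optimal accuracy in such a model, with no gap and no distributional specification. Let $\sigma^2$ bound the conditional variance of a martingale difference noise, let $B\ge\sigma$ bound inefficiency, and let $\ell$ be a lower bound on the duration of any interior peak in inefficiency. Let at least a share $\delta\le1/4$ of firms be efficient, and put $L=\log(1/\delta)$. Given accurate input coefficients and $\log N\ge CL$, we estimate the frontier at the rate

$$r(N,T,\ell,\delta)=\frac{\sigma L^2}{\sqrt T(\log N)^{3/2}}+\frac{BL}{T\ell}+\frac{BL^2}{T^2}.\tag{1.1}$$

When $T\ge L$ and $B/\sigma$ is bounded, no estimator has a better rate. For fixed $\delta$, $\sigma$ and $B$, the error that remains as $N\to\infty$ is as follows.

| Inefficiency paths | Worst-case identification error |
|---|---|
| Arbitrary | $T^{-1}$ |
| Steps at unknown, firm-specific dates at least $\ell$ apart | $(T\ell)^{-1}$ |
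| Monotone or U-shaped, otherwise arbitrary | $T^{-2}$ |
| Constant | $T^{-2}$ |

Three conclusions follow in this setting. First, every entry is of smaller order than $T^{-1/2}$, the error in a single firm's mean. Second, constant inefficiency gives no better rate than monotone inefficiency of unknown form. Third, average firm inefficiencies can be estimated as if the frontier were known whenever $N,T\to\infty$, at any relative rate and under arbitrary time variation. If firms are efficient only in spells of at least $H$ periods, (1.1) applies with $(NT/H,H)$ in place of $(N,T)$.

The closest result is that of Carpentier, Delattre, Roquain and Verzelen (2021) on the smallest mean of a Gaussian vector. Applied to firm averages, it gives the first term of (1.1) as the minimax rate under constant inefficiency and normal noise with a known common variance. It covers a wider range of $\delta$ than ours, but its estimator relies on the Gaussian Laplace transform. For fixed $\delta$ and $B/\sigma$, we show that this rate survives unknown heterogeneous noise and time variation exactly when $T\ell^2\gtrsim(\log N)^3$.

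Tian, Kong and Valiant (2017) and Vinayak et al. (2019) study populations of constant binomial parameters, where $T$ moments are identified. In that special case, the order $T^{-2}$ for an endpoint follows from the classical extremal property of Chebyshev polynomials. Morozov (2023) treats extreme quantiles of noisy fixed effects under conditions that make the noise negligible in the tail. Ben-Moshe and Genesove (2026) bound mean inefficiency by its central moments, with constant inefficiency that is conditionally independent of the noise.

Several of our tools have precedents. Products of affine functions of the data are used by Waudby-Smith and Ramdas (2024), and noisy Chebyshev recursions by Xu et al. (2018). Our extrapolation formula is of the type introduced by Carleman (1926); Polyanskiy, Suresh and Wu (2017) use related complex analysis to find minimax rates. The lower bounds use moment matching, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The main new step is a stability bound for a Chebyshev recursion with complex damping, uniform over time-varying inefficiency paths.

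Section 2 gives the model and the statistic, and Section 3 the estimator. Section 4 contains the main results, Section 5 two consequences, and Section 6 concludes. Proofs are in the Appendix.

## 2 A model with many efficient firms and time-varying inefficiency

### 2.1 Production function

Consider

$$y_{it}=\alpha_0+x_{it}'\beta_0+v_{it}-u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{2.1}$$

where $y_{it}$ is log output, $x_{it}$ is an input vector, and $\alpha_0$ is the frontier level. The inefficiencies $u_{it}\ge0$ are nonrandom.

**Assumption 2.1 (Noise)** Order the pairs $(i,t)$ lexicographically. Given its predecessors, each $v_{it}$ has mean zero and variance at most $\sigma^2$.

This holds, for example, for independent errors with mean zero and variance at most $\sigma^2$. Their laws may differ across firms and periods and may depend on inefficiency. No higher moments are needed.

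**Assumption 2.2 (Many efficient firms)** At least $\delta N$ firms have $u_{it}=0$ for all $t$, where $0<\delta\le1/4$.

A *peak* of a path $(u_1,\dots,u_T)$ is a maximal run of consecutive periods in $\{t:u_t>c\}$, for some level $c$, that contains neither $1$ nor $T$. The path is *$\ell$-persistent* if every peak has length at least $\ell$.

**Assumption 2.3 (Persistence)** Each firm's path is $\ell$-persistent with values in $[0,B]$, where $\ell\in\{1,\dots,T\}$ and $B\ge\sigma$.

Every path is $1$-persistent. A step path whose jumps are at least $\ell$ periods apart is $\ell$-persistent. Call a sequence *U-shaped* if it is nonincreasing and then nondecreasing, with either part possibly empty. Such paths, which include constant and monotone ones, are $T$-persistent. A path with a strict interior local maximum is only $1$-persistent.

Let $\hat\beta$ be any estimator, possibly computed from the same data. Write $\tilde y_{it}=y_{it}-x_{it}'\hat\beta$ and

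$$\mathcal E=\Big\{\max_i\sum_{t}\big(x_{it}'(\hat\beta-\beta_0)\big)^2\le\sigma^2N^{-1/2}\Big\}.$$

If the inputs are bounded and $\hat\beta$ is $\sqrt{NT}$-consistent, then $P(\mathcal E)\to1$ as $N\to\infty$. Under constant inefficiency, the within estimator has this rate under the usual conditions. Under time variation, estimating $\beta_0$ needs an exogeneity condition or instruments. We take $\hat\beta$ as given.

### 2.2 The statistic

To check a candidate frontier $a\ge\alpha_0$, one could average $\prod_t\{1+\theta(\tilde y_{it}-a)\}$ over firms. For small $\theta>0$, the mean is at least $\delta$ at $a=\alpha_0$ and decays like $e^{-\theta T(a-\alpha_0)}$. A large $\theta$ is desirable, but it makes the mean unstable for inefficient firms and inflates the variance. We address the first problem with a second-order recursion and the second with analytic continuation.

For $\mathbf w=(w_1,\dots,w_n)$ and complex $\lambda$, define $D(\lambda;\mathbf w)=p_{n+1}$ by

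$$p_0=0,\qquad p_1=1,\qquad p_{t+1}=(\lambda-w_t)p_t-p_{t-1}.\tag{2.2}$$

For a damping parameter $\gamma$ with $\operatorname{Re}\gamma>0$, put

$$z=\frac1{1+\gamma},\qquad\lambda=z+\frac1z,\qquad F_\gamma(\mathbf w)=\frac{D(\lambda;\mathbf w)}{D(\lambda;\mathbf 0)}.\tag{2.3}$$

Divide the periods into consecutive blocks $I_1,\dots,I_m$ of length $n$, where $m=\lfloor T/n\rfloor$, and discard the remainder. With $\kappa=1/(10B)$, let

$$M_i(a,\gamma)=\prod_{j=1}^m\frac{5+F_\gamma\big((\kappa(a-\tilde y_{it}))_{t\in I_j}\big)}{6}.$$

Small $\gamma$ gives high resolution, while large $|\gamma|$ gives low variance. We extrapolate from the latter to the former. For $\operatorname{Re}\omega\ge0$, let $\gamma(\omega)=(\sqrt\omega+A)^2/n$, using the principal root. Define

$$\Psi_i(a)=\frac1{2\pi\mathrm i}\int_\Gamma M_i(a,\gamma(\omega))\,e^{\tau(\omega-s)}\frac{2s}{\omega^2-s^2}\,d\omega,\tag{2.4}$$

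where $\Gamma$ is the counterclockwise arc $\{|\omega|=R,\ \operatorname{Re}\omega\ge0\}$. By conjugate symmetry, $\Psi_i(a)$ is real. It is affine in each $\tilde y_{it}$ separately.

## 3 Computation

### 3.1 Algorithm

Put $\rho=\sigma N^{1/8}/\sqrt T$, and let $\Delta$ be a grid width.

1. Let $\tilde\alpha$ be the $\lceil N^{7/8}\rceil$-th largest firm mean of $\tilde y_{it}$, and let $\bar y$ be the grand mean of $\tilde y_{it}$.
2. Set $\bar a=\min\{\tilde\alpha+\rho,\ \bar y+2B\}+\Delta$.
3. Let $\hat\alpha$ be the largest $a\in\Delta\mathbb Z\cap[\bar a-2\rho-\Delta,\ \bar a]$ with $N^{-1}\sum_i\Psi_i(a)\ge\delta/2$. If there is none, set $\hat\alpha=\bar a$.

One evaluation of the integrand in (2.4), for all firms, takes $O(NT)$ operations.

### 3.2 Tuning parameters

The absolute constants $A,J\ge3$, $C_0\ge1$ and $c_0,c_\Delta\in(0,1]$ are fixed in the Appendix. Let $\bar L=\log(32C_0/\delta)$, which is of the same order as $L$. Set

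$$n=\max\Big\{1,\Big\lfloor\min\Big(\frac\ell J,\frac{c_0T}{2\bar L}\Big)\Big\rfloor\Big\},\qquad s=\max\Big\{A^2,\frac{600\,n\kappa\sigma\bar L\sqrt T}{(\log N)^{3/2}}\Big\},$$

$$\tau=\frac{\bar L}s,\qquad R=\frac{\log N}{32\tau},\qquad\gamma_*=\gamma(s),\qquad\Delta=\min\Big\{B,\frac{c_\Delta\gamma_*}{\kappa T}\Big\}.$$

The error bound is $h=2\bar L\gamma_*/(c_0\kappa T)$ if $T\ge2\bar L/c_0$, and $h=5B$ otherwise. Below, $c$ and $C$ denote positive absolute constants whose values may change. Since $s/n\le\gamma_*\le4s/n$ and $1/n\le C(1/\ell+L/T)$,

$$h\le C\,r(N,T,\ell,\delta),\qquad\Delta\ge\frac{c\,\sigma}{\sqrt T(\log N)^{3/2}}.\tag{3.1}$$

## 4 Minimax theory

We begin with the recursion without noise. For $\lambda\notin[-2,2]$, let $\zeta(\lambda)$ be the solution of $\zeta+1/\zeta=\lambda$ with $|\zeta|<1$.

**Lemma 4.1** Let $\mathbf w\in[0,1/2]^n$ be U-shaped. If $\operatorname{Re}\lambda\ge1/2$, $\lambda\notin[-2,2]$ and $z=\zeta(\lambda)$, then $|(1-z^2)z^nD(\lambda;\mathbf w)|\le3$.

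Write $g=\operatorname{Re}\gamma$, and call $\gamma\ne0$ *admissible* if $ng\ge A\sqrt{n|\gamma|}$. This implies $ng\ge A^2$. Every $\gamma(\omega)$ is admissible, because

$$\operatorname{Re}(\sqrt\omega+A)^2\ge\sqrt2A|\omega|^{1/2}+A^2\ge A|\sqrt\omega+A|.$$

Let $\psi(w)=\min\{w/|\gamma|^2,1/6\}$.

**Lemma 4.2** Let $\gamma$ be admissible, and let $\mathbf w\in[0,1/2]^n$ be U-shaped with maximum $\overline w$ and minimum $\underline w$. Then $|F_\gamma(\mathbf w)|\le9/2$ and

$$|F_\gamma(\mathbf w)|\le\exp\{C_1\psi(\overline w)-c_1ng\,\psi(\underline w)\}.\tag{4.1}$$

If $\gamma$ is real and every entry equals $w$, then $F_\gamma(\mathbf w)\ge1-Cnw/\gamma$. The constants are absolute and do not depend on $A\ge3$.

By (4.1), a block can amplify the statistic only if inefficiency varies within it, once $A$ is large. Persistence ensures that contraction in other blocks offsets this amplification.

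In the next two lemmas, Assumption 2.1 holds and $\hat\beta=\beta_0$. The path $d_{it}=a-\alpha_0+u_{it}$ is assumed to be $\ell$-persistent with values in $[0,5B]$. We write $\mathbb E_i$ for expectation given the noise of the preceding firms.

**Lemma 4.3** For admissible $\gamma$,

$$|\mathbb E_iM_i(a,\gamma)|\le C_0\exp\Big\{-c_0m\min\big(1,\ ng\,\psi(\kappa\min_td_{it})\big)\Big\},$$

$$\mathbb E_i|M_i(a,\gamma)|^2\le C_0^2\exp\{9T\kappa^2\sigma^2/|\gamma|^2\}.$$

For real admissible $\gamma$, the mean is nonnegative.

**Lemma 4.4** Suppose $\log N\ge64\bar L$. Then:

1. $\mathbb E_i\Psi_i(a)\ge-\delta/32$.
2. $\mathbb E_i\Psi_i(a)\ge0.9-\delta/32$ if $d_{it}$ is constant in $t$ and at most $\Delta$.
3. $\mathbb E_i\Psi_i(a)\le\delta/16$ if $\min_td_{it}>h$.
4. $\mathbb E_i\Psi_i(a)^2\le C_0^2N^{1/8}$, even if the variance bound in Assumption 2.1 is $2\sigma^2$.

Thus the average statistic separates candidates at the frontier from candidates more than $h$ above it. This yields the first main result.

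**Theorem 4.1 (Upper bound)** There is an absolute constant $C$ such that, under Assumptions 2.1–2.3 and $\log N\ge CL$,

$$P(\alpha_0\le\hat\alpha\le\alpha_0+h)\ge1-CN^{-1/8}-P(\mathcal E^c),\qquad h\le C\,r(N,T,\ell,\delta).$$

The bound holds for every $T\ge1$. It also gives the uniformly valid confidence interval $[\hat\alpha-h,\hat\alpha]$.

**Theorem 4.2 (Lower bound)** Let $\beta_0$ be known and $T\ge L$. Let $r_\sigma$ denote (1.1) with $B$ replaced by $\sigma$. There are absolute constants $c,C$ with the following properties.

1. If $\log N\ge CL$, every estimator $\check\alpha$ satisfies
$$\sup P(|\check\alpha-\alpha_0|\ge c\,r_\sigma)\ge1/4,$$
where the supremum is over models satisfying Assumptions 2.1–2.3. For $\ell=T$, time-invariant inefficiencies suffice.
2. There are two populations of i.i.d. firms with the same distribution of observables and frontiers that differ by at least
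$$c\,\sigma\Big(\frac L{T\ell}+\frac{L^2}{T^2}\Big).$$
In each, a firm is efficient throughout with probability greater than $\delta$, and Assumptions 2.1 and 2.3 hold given the inefficiencies.

Since $r_\sigma\ge(\sigma/B)r$, the two theorems determine the minimax rate when $B/\sigma$ is bounded. The lower bounds use step paths and noise whose shape depends on the firm's mean. That dependence matters: with constant inefficiency and independent noise of a common law, deconvolution can restore point identification (Kotlarski, 1967).

In the time-invariant model, the bound on inefficiency can be removed.

**Theorem 4.3 (Unbounded time-invariant inefficiency)** Suppose Assumptions 2.1 and 2.2 hold, $u_{it}=u_i\in[0,\infty)$, and $\beta_0$ is known. If $T\ge\max\{3,L\}$ and $\log N\ge CL$, there is an estimator $\hat\alpha$ such that, with probability at least $1-CN^{-1/8}$,

$$0\le\hat\alpha-\alpha_0\le\frac{C\sigma L^2}{\sqrt T\,\min\{T,\log N\}^{3/2}}.$$

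By Theorem 4.2 with $\ell=T$, this rate is minimax.

Under these conditions, once $T\gtrsim\log N$, knowing that the noise is normal with a common variance does not improve the rate.

## 5 Two consequences

The first consequence allows every firm to be inefficient at some time.

**Corollary 5.1 (Efficient spells)** Let $\beta_0$ be known and let Assumptions 2.1 and 2.3 hold. Suppose at least $\delta NT$ firm-periods, where $\delta\le1/4$, lie in runs of zero inefficiency of length at least $H$, where $\ell\le H\le T$. If $\log(NT/H)\ge CL$, some estimator has error at most $C\,r(NT/H,H,\ell,\delta)$ with probability at least $1-C(NT/H)^{-1/8}$. This rate is minimax if $H$ divides $T$, $H\ge L$, and $B/\sigma$ is bounded.

The dates of the spells are unknown and may differ across firms.

The second consequence concerns average inefficiency, $\bar u_i=T^{-1}\sum_tu_{it}$. Define the feasible and oracle estimators

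$$\hat u_i=\hat\alpha-\frac1T\sum_t\tilde y_{it},\qquad u_i^{\rm or}=\alpha_0-\frac1T\sum_t(y_{it}-x_{it}'\beta_0).$$

**Corollary 5.2 (Oracle property without a gap)** Let Assumptions 2.1–2.3 hold with $\ell=1$ and fixed $\delta,\sigma,B$. If $N,T\to\infty$ and $P(\mathcal E)\to1$, then

$$\sqrt T\max_i|\hat u_i-u_i^{\rm or}|\to_p0.$$

In particular, if $T^{-1/2}\sum_tv_{it}\to_dN(0,\sigma_i^2)$, then $\sqrt T(\hat u_i-\bar u_i)\to_dN(0,\sigma_i^2)$.

This is the limit law for individual inefficiency in Jung (2019). Here it is obtained without selecting the efficient firms.

## 6 Conclusion

With many efficient firms, martingale difference noise, and inefficiency bounded on the scale of the noise, the frontier has minimax rate (1.1). Time variation enters only through the duration of the shortest peak. Monotone and U-shaped paths cost nothing in rate.

The estimator is a theoretical benchmark. It takes $\sigma$, $B$, $\ell$ and $\delta$ as inputs, its constants are conservative, and we make no claim about its performance in samples of ordinary size. We do not cover serially correlated noise or inefficiency that responds to past noise. The optimal dependence on $B/\sigma$ under time variation also remains open.

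## A Proofs of the lemmas and the theorems

For fixed $\lambda$, write $\zeta_w=\zeta(\lambda-w)$, so that $z=\zeta_0$. Define

$$Q_w=\begin{pmatrix}\lambda-w&-1\\1&0\end{pmatrix},\qquad P_w=\begin{pmatrix}1&-\zeta_w\\-\zeta_w&1\end{pmatrix},\qquad\Lambda_w=\begin{pmatrix}1&0\\0&\zeta_w^2\end{pmatrix}.$$

Then

$$(p_{t+1},p_t)'=Q_{w_t}(p_t,p_{t-1})',\qquad P_wQ_w=\zeta_w^{-1}\Lambda_wP_w,\qquad\|\Lambda_w\|=1.\tag{A.1}$$

Norms are Euclidean or spectral. All the $P_w$ are diagonal in the same orthonormal basis, with eigenvalues $1\mp\zeta_w$. These satisfy

$$|1\mp\zeta_w|^2=|\zeta_w|\,|\lambda-w\mp2|.\tag{A.2}$$

### Proof of Lemma 4.1

First let $\lambda$ be nonreal with $1/2\le\operatorname{Re}\lambda\le2$. We have

$$2(|\zeta_w|+|\zeta_w|^{-1})=|\lambda-w-2|+|\lambda-w+2|.$$

The right side is even and convex in $\operatorname{Re}\lambda-w$, which is nonnegative. Hence $|\zeta_w|$ is nondecreasing on $[0,1/2]$. Also, $|\lambda-w-2|$ increases in $w$ and $|\lambda-w+2|$ decreases. For $\tilde w\le w$, (A.2) therefore gives

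$$\|P_{\tilde w}P_w^{-1}\|^2\le\frac{|\lambda-\tilde w+2|}{|\lambda-w+2|}.\tag{A.3}$$

Choose $j$ with $w_1\ge\dots\ge w_j$ and $w_{j+1}\le\dots\le w_n$. Let $X=(p_{j+1},p_j)'$. Apply (A.1) and (A.3) along $w_1,\dots,w_j,0$. The factors in (A.3) telescope to at most $5/4$. Since $\|P_w(1,0)'\|^2\le2$ and $|\zeta_w|\ge|z|$,

$$\|P_0X\|^2\le\tfrac52|z|^{-2j}.$$

Let $Y$ be the corresponding vector for the reversed sequence $w_n,\dots,w_{j+1}$. In the same way, $\|P_0Y\|^2\le\frac52|z|^{-2(n-j)}$.

The quantity $D(\lambda;\mathbf w)$ is a tridiagonal determinant. Splitting it after row $j$ gives $D=X_1Y_1-X_2Y_2$. Since $P_0'\operatorname{diag}(1,-1)P_0=(1-z^2)\operatorname{diag}(1,-1)$, Cauchy–Schwarz yields $|(1-z^2)z^nD|\le5/2$.

Finally, $(1-z^2)z^nD$ is a polynomial in $z$. As a function of $\lambda$, it is analytic on $\operatorname{Re}\lambda>2$, continuous up to the boundary, and tends to $1$ at infinity. The maximum principle extends the bound to this half-plane. ∎

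### Proof of Lemma 4.2

In (2.3), $\operatorname{Re}\lambda>1$ and $\lambda\notin[-2,2]$. Solving the recursion at $\mathbf w=\mathbf 0$ gives

$$(1-z^2)z^nD(\lambda;\mathbf 0)=1-z^{2n+2},\qquad|1-z^{2n+2}|\ge2/3,\tag{A.4}$$

because $|z|^{2n}\le(1+2ng)^{-1}$. Lemma 4.1 now gives $|F_\gamma|\le9/2$.

*Step 1: small shifts.* Let $\mathcal W=[0,\min\{1/2,|\gamma|^2/6\}]$. Since

$$|\lambda-2|=\frac{|\gamma|^2}{|1+\gamma|}\ge\min\{|\gamma|^2/3,\ 4/3\},$$

every $w\in\mathcal W$ satisfies $w\le|\lambda-2|/2$ and $w\le\operatorname{Re}\lambda/2$. It follows that $\lambda-w\notin[-2,2]$. Moreover, $|\lambda-w\mp2|$ and $\operatorname{Re}(\lambda-w)$ are within a factor $2$ of their values at $w=0$.

Put $S_w=\zeta_w^{-1}-\zeta_w$ and $\chi_w=-\log|\zeta_w|$. We have $S_w^2=(\lambda-w)^2-4$ and $S_0=\gamma+1-z=\gamma(2+\gamma)/(1+\gamma)$. Hence $c|\gamma|\le|S_w|\le C|\gamma|$ on $\mathcal W$, and $\operatorname{Re}S_0\ge g$. Differentiation gives $d\zeta_w/dw=\zeta_w/S_w$, so

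$$-\frac{d\chi_w}{dw}=\operatorname{Re}\frac1{S_w}=\frac{\tanh(\chi_w)\operatorname{Re}(\lambda-w)}{|\lambda-w-2|\,|\lambda-w+2|}.\tag{A.5}$$

This lies between $0$ and $2\min\{1,\chi_w\}/|\lambda-2|$. Integrating gives

$$\chi_w\ge\chi_0/e,\qquad|z|\le|\zeta_w|\le e|z|.$$

Thus (A.5) is at least $c\operatorname{Re}(1/S_0)\ge cg/|\gamma|^2$, and

$$|z/\zeta_w|\le\exp\{-cgw/|\gamma|^2\},\qquad w\in\mathcal W.\tag{A.6}$$

We also have $|1-\zeta_w^2|=|\zeta_wS_w|\ge c|z||\gamma|$ and $|d\zeta_w/dw|\le C|z|/|\gamma|$. Since $|1\mp\zeta_w|\ge|1-\zeta_w^2|/2$, for $w,\tilde w\in\mathcal W$,

$$|1-\zeta_w^2|\ge c|1-z^2|,\qquad\|P_{\tilde w}P_w^{-1}-I\|\le C|\tilde w-w|/|\gamma|^2.\tag{A.7}$$

*Step 2: the case $\overline w\in\mathcal W$.* Let $Z=\prod_t\zeta_{w_t}$. By (A.1),

$$Z\,P_0Q_{w_n}\cdots Q_{w_1}P_0^{-1}=(P_0P_{w_n}^{-1})\Lambda_{w_n}(P_{w_n}P_{w_{n-1}}^{-1})\cdots\Lambda_{w_1}(P_{w_1}P_0^{-1}).$$

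The sequence $0,w_1,\dots,w_n,0$ has total variation at most $4\overline w$. By (A.7), the right side differs from $\operatorname{diag}(1,Z^2)$ in norm by at most $\exp(C\overline w/|\gamma|^2)-1=O(\overline w/|\gamma|^2)$. Multiplying by $(1,z)$ on the left and $(1,-z)'$ on the right gives

$$(1-z^2)Z\,D(\lambda;\mathbf w)=1-z^2Z^2+O(\overline w/|\gamma|^2).$$

Differentiating $Z^2$ along the segment from $\mathbf 0$ to $\mathbf w$ gives

$$|z^2Z^2-z^{2n+2}|\le\frac{C\overline w}{|\gamma|^2}\cdot n|\gamma||z|^2e^{-2n\chi_0/e}.$$

The second factor is bounded. If $|\gamma|\le1$, admissibility gives $n\chi_0\ge ng/2\ge\sqrt{n|\gamma|}$. If $|\gamma|>1$, then $|\gamma||z|^2\le1$ and $\chi_0\ge\frac12\log2$. Using (A.4), we obtain

$$F_\gamma(\mathbf w)=\prod_t\frac z{\zeta_{w_t}}\cdot\big\{1+O(\overline w/|\gamma|^2)\big\}.\tag{A.8}$$

Together with (A.6), this proves (4.1).

*Step 3: the case $\overline w\notin\mathcal W$.* Here $\psi(\overline w)=1/6$. Let $w_0=\min\{\underline w,|\gamma|^2/6\}\in\mathcal W$. Subtracting $w_0$ from $\lambda$ and from every $w_t$ leaves $D$ unchanged. Lemma 4.1 at $\lambda-w_0$, with (A.4), (A.6) and (A.7), gives

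$$|F_\gamma(\mathbf w)|\le\frac92\,\frac{|1-z^2|}{|1-\zeta_{w_0}^2|}\,\Big|\frac z{\zeta_{w_0}}\Big|^n\le Ce^{-cng\psi(\underline w)}.$$

This is (4.1) for large enough $C_1$.

*Step 4: real $\gamma$ and constant $w$.* If $w\in\mathcal W$, then $1\ge z/\zeta_w\ge e^{-Cw/\gamma}$. Since $n\gamma\ge1$, (A.8) gives $F_\gamma\ge1-Cnw/\gamma$. If $w\notin\mathcal W$, then $nw/\gamma>n\gamma/6\ge1$, and $F_\gamma\ge-9/2$ suffices. ∎

### Proof of Lemma 4.3

Let $w_t=\kappa d_{it}\in[0,1/2]$, and let $\mathbf w_j$ be its restriction to $I_j$. A block cannot contain $t_1<t_2<t_3$ with $w_{t_2}>\max\{w_{t_1},w_{t_3}\}$, since this would give a peak shorter than $n\le\ell$. Hence each $\mathbf w_j$ is U-shaped.

*Step 1: the deterministic product.* Let $b_j=(5+|F_\gamma(\mathbf w_j)|)/6$. Let $\overline\psi_j$ and $\underline\psi_j$ be the maximum and minimum of $\psi(w_t)$ on $I_j$. Fix $A=\max\{3,\sqrt{2C_1/c_1}\}$. Since $ng\ge A^2$, (4.1) gives $|F_\gamma(\mathbf w_j)|\le e^{p-q}$, where

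$$p=C_1(\overline\psi_j-\underline\psi_j)\le C_1/6,\qquad q=c_1ng\,\underline\psi_j/2.$$

Now $\log b_j\le(e^{p-q}-1)/6$ and $e^{p-q}-1\le(e^p-1)-(1-e^{-q})$. So there are absolute constants $C_2$ and $c_0\le1$ with

$$\log b_j\le C_2(\overline\psi_j-\underline\psi_j)-2c_0\min\{1,ng\,\underline\psi_j\}.\tag{A.9}$$

We claim that

$$\sum_j(\overline\psi_j-\underline\psi_j)\le\frac13+\frac2{J-2}\sum_j\underline\psi_j.\tag{A.10}$$

This is trivial for $n=1$. Otherwise $n\le\ell/J$. Fix $\theta\in[0,1/6)$ and consider the maximal runs of $\{t\le mn:\psi(w_t)>\theta\}$. A block with $\underline\psi_j\le\theta<\overline\psi_j$ contains a boundary between a run and its complement. Runs containing $1$ or $mn$ supply at most two such boundaries in total. Every other run supplies two, has length at least $\ell$, and so contains at least $J-2$ whole blocks. Thus

$$\#\{j:\underline\psi_j\le\theta<\overline\psi_j\}\le2+\frac2{J-2}\,\#\{j:\underline\psi_j>\theta\}.$$

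Integration over $\theta$ proves (A.10).

Fix $J\ge3$ with $2C_2/(J-2)\le c_0$, and put $C_0=e^{C_2/3}$. Since $\underline\psi_j\le\min\{1,ng\,\underline\psi_j\}$, (A.9) and (A.10) imply

$$\prod_jb_j\le C_0\exp\Big\{-c_0\sum_j\min(1,ng\,\underline\psi_j)\Big\}.\tag{A.11}$$

*Step 2: noise in one block.* Number the periods of the block $1,\dots,n$, and condition on all earlier noise. The observed recursion has inputs $w_t-\kappa v_{it}$. Write $D_{t,k}=D(\lambda;w_t,\dots,w_k)$, which is $1$ for an empty sequence. Variation of constants gives

$$p_{k+1}=D_{1,k}+\kappa\sum_{t=1}^kD_{t+1,k}\,p_tv_{it}.\tag{A.12}$$

The summands are martingale differences, because $p_t$ depends only on earlier noise. Hence $\mathbb Ep_{n+1}=D_{1,n}$.

Put $V_t=|1-z^2|^2|z|^{2(t-1)}\mathbb E|p_t|^2/9$ and $\vartheta=9\kappa^2\sigma^2/|\gamma|^2$. Lemma 4.1 applies to every $D_{t,k}$, and $|1-z^2|/|z|=|S_0|\ge|\gamma|$. Orthogonality in (A.12) therefore yields

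$$V_{k+1}\le1+\vartheta\sum_{t\le k}V_t,$$

where the second term bounds the rescaled variance. By induction, $V_t\le(1+\vartheta)^{t-1}$. So the rescaled variance of $p_{n+1}$ is at most $(1+\vartheta)^n-1$.

Let $G_j$ be the $j$-th factor of $M_i$. Its conditional mean is $(5+F_\gamma(\mathbf w_j))/6$. By (A.4) and $b_j\ge5/6$, its conditional second moment is at most

$$b_j^2+\tfrac9{16}\{(1+\vartheta)^n-1\}\le b_j^2(1+\vartheta)^n.$$

*Step 3: all blocks.* Conditioning successively gives

$$\mathbb E_iM_i=\prod_j\frac{5+F_\gamma(\mathbf w_j)}6,\qquad\mathbb E_i|M_i|^2\le e^{T\vartheta}\prod_jb_j^2.\tag{A.13}$$

Both bounds follow from (A.11). For real $\gamma$, each factor of the mean is positive because $F_\gamma\ge-9/2$. ∎

### Proof of Lemma 4.4

Let $f(\omega)=\mathbb E_iM_i(a,\gamma(\omega))$. By (A.13) and Lemma 4.3, $f$ is analytic in the right half-plane, continuous on its closure, and bounded by $C_0$. The hypothesis gives $R\ge2s$.

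Apply the residue theorem to $f(\omega)e^{\tau(\omega-s)}2s/(\omega^2-s^2)$ on the right half-disc of radius $R$. The only pole is at $s$, with residue $f(s)$. Bounding the integral over the vertical diameter gives

$$|\mathbb E_i\Psi_i(a)-f(s)|\le\frac{C_0e^{-\tau s}}{2\pi}\int_{-\infty}^\infty\frac{2s\,d\xi}{\xi^2+s^2}=\frac\delta{32}.\tag{A.14}$$

Part 1 follows from $f(s)\ge0$.

For part 2, (A.13) and the last claim of Lemma 4.2 give $f(s)\ge1-CT\kappa\Delta/\gamma_*$. Fix $c_\Delta$ so that this is at least $0.9$.

Part 3 is vacuous if $T<2\bar L/c_0$, since then $h=5B$. Otherwise $c_0m\ge c_0T/(2n)\ge\bar L$. Since $n\gamma_*\ge6$, Lemma 4.3 and the definition of $h$ give

$$f(s)\le C_0\exp\{-c_0m\min(1,n\kappa h/\gamma_*)\}\le C_0e^{-\bar L}=\delta/32.$$

Now use (A.14).

For part 4, every point of $\Gamma$ satisfies

$$|\gamma(\omega)|\ge R/n\ge(600/32)\,\kappa\sigma\sqrt{T/\log N}.$$

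The proof of Lemma 4.3 holds for any variance bound. With the bound $2\sigma^2$, it gives $\mathbb E_i|M_i|^2\le C_0^2N^{1/16}$ on $\Gamma$. The total absolute weight in (2.4) is at most $e^{\tau R}sR/(R^2-s^2)\le N^{1/32}$. Minkowski's inequality completes the proof. ∎

### Proof of Theorem 4.1

Take $C$ large enough that $\log N\ge64\bar L$. Then $\delta\ge N^{-1/64}$. Since $L\ge\log4$, we may also assume that $N$ exceeds any given absolute constant. Let $e_{it}=x_{it}'(\beta_0-\hat\beta)$.

*Step 1: the search interval.* The expected number of firms with $|T^{-1}\sum_tv_{it}|>\rho/2$ is at most $4N^{3/4}$. With probability at least $1-4N^{-1/8}$, there are fewer than $N^{7/8}$ of them. With probability at least $1-4/(NT)$, the grand mean of the noise is at most $B/2$ in absolute value. On $\mathcal E$,

$$\Big|T^{-1}\sum_te_{it}\Big|\le\sigma N^{-1/4}T^{-1/2}\le\min\{\rho,B\}/2.$$

Since $\delta N\ge2\lceil N^{7/8}\rceil$, these events together imply $|\tilde\alpha-\alpha_0|\le\rho$ and $\alpha_0-2B\le\bar y\le\alpha_0+B$. Hence

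$$\alpha_0+\Delta\le\bar a\le a_{\max}:=\alpha_0+\min\{2\rho,3B\}+\Delta.\tag{A.15}$$

In particular, the search interval contains $[\alpha_0,\alpha_0+\Delta]$.

Let $\mathcal G=\Delta\mathbb Z\cap[\alpha_0,a_{\max}]$. This set is nonrandom, and by (3.1) it has at most $CN^{1/8}(\log N)^{3/2}$ points. At each of them $d_{it}\in[0,5B]$, so Lemma 4.4 applies.

*Step 2: sampling error.* Fix $a\in\mathcal G$, and let $\Psi_i^\circ$ be the statistic computed with $\beta_0$. The variables $\Psi_i^\circ-\mathbb E_i\Psi_i^\circ$ are martingale differences in $i$. By Lemma 4.4(4), their average has second moment at most $CN^{-7/8}$.

*Step 3: estimated coefficients.* For $U\subseteq\{1,\dots,T\}$, let $\partial_U$ denote the mixed derivative in the observations indexed by $U$. The statistic is affine in each observation, so

$$\Psi_i-\Psi_i^\circ=\sum_{U\ne\emptyset}\partial_U\Psi_i^\circ\prod_{t\in U}e_{it}.$$

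Let $K_i=\sum_U\sigma^{2|U|}(\partial_U\Psi_i^\circ)^2$. On $\mathcal E$, Cauchy–Schwarz gives

$$(\Psi_i-\Psi_i^\circ)^2\le\Big\{\prod_t(1+e_{it}^2/\sigma^2)-1\Big\}K_i\le2N^{-1/2}K_i.$$

Let $\xi_{it}$ be independent random signs, independent of the data. By orthogonality of their products, $K_i$ is the average over the signs of the squared statistic with noise $v_{it}+\sigma\xi_{it}$. This noise satisfies Assumption 2.1 with bound $2\sigma^2$, so $\mathbb EK_i\le CN^{1/8}$.

Combining Steps 2 and 3,

$$\mathbb E\Big[\Big(\frac1N\sum_i(\Psi_i-\mathbb E_i\Psi_i^\circ)\Big)^21_{\mathcal E}\Big]\le CN^{-3/8}.$$

The probability that $\mathcal E$ occurs and this average reaches $\delta/4$ in absolute value at some $a\in\mathcal G$ is therefore at most $CN^{-7/32}(\log N)^{3/2}\le CN^{-1/8}$.

*Step 4: inversion.* By Lemma 4.4, $N^{-1}\sum_i\mathbb E_i\Psi_i^\circ$ is at least $3\delta/4$ at the grid point in $[\alpha_0,\alpha_0+\Delta)$. It is at most $\delta/16$ at every point of $\mathcal G$ above $\alpha_0+h$. Outside the exceptional events, the former point passes the threshold $\delta/2$ and the latter points fail. With (A.15), this gives $\alpha_0\le\hat\alpha\le\alpha_0+h$. The bound on $h$ is (3.1). ∎

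### Proof of Theorem 4.2

*Step 1: moment matching.* Fix an integer $q\ge1$ and $b,\varepsilon>0$. We construct probability measures $\nu_0$ on $[-b,0]$ and $\nu_1$ on $[-b,0]\cup\{\varepsilon\}$, with equal moments through order $q$, such that

$$\nu_1(\{\varepsilon\})\ge\exp\big(-2\min\{q\sqrt{\varepsilon/b},\ q^2\varepsilon/b\}\big).\tag{A.16}$$

Let $\mathcal T_q$ be the Chebyshev polynomial of degree $q$. Let $\theta_0,\dots,\theta_q$ be the extremal points of $\mathcal T_q(1+2\theta/b)$ on $[-b,0]$. Lagrange interpolation gives $f(\varepsilon)=\sum_jl_jf(\theta_j)$ for polynomials $f$ of degree at most $q$. The $l_j$ sum to one and alternate in sign, so $\sum_j|l_j|=\mathcal T_q(1+2\varepsilon/b)=:K$.

Let $\nu_0$ have weights $l_j^+$ at $\theta_j$. Let $\nu_1$ have weights $l_j^-$ at $\theta_j$ and weight $1$ at $\varepsilon$. Divide both by their common total mass, $(K+1)/2\le K$. The moments then agree, and (A.16) follows from $K\le\cosh(2q\sqrt{\varepsilon/b})$.

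*Step 2: two populations.* Suppose $\varepsilon\le b\le1/2$, and partition the periods into $k$ intervals, each of length at least $\ell$. Put $p=\delta^{3/4}$. Since $\delta\le1/4$, we have $p\ge\sqrt2\,\delta$ and $1-p\ge\sqrt p$.

In population $\iota\in\{0,1\}$, each firm independently draws a path $(\mu_t)$. With probability $p$, the path is identically zero. Otherwise it is constant on each interval, with levels drawn independently from $\nu_\iota$. Given the path, the values $y_{it}-x_{it}'\beta_0$ are independent, lie in $\{-\sigma,\sigma\}$, and have means $\sigma\mu_t$.

The frontier is $0$ in population 0 and $\sigma\varepsilon$ in population 1. Given the paths, Assumptions 2.1 and 2.3 hold, with inefficiency at most $\sigma$. We will arrange that

$$\nu_1(\{\varepsilon\})^k\ge e^{-3L/8}=\sqrt p.\tag{A.17}$$

A firm is then efficient throughout with probability at least $p$ in both populations.

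*Step 3: constant paths.* Take

$$k=1,\qquad q=\min\{T,\lceil\log N\rceil+2\},\qquad b=\sqrt{\frac q{e^3T}},\qquad\varepsilon=b\Big(\frac{3L}{16q}\Big)^2.$$

Then $\varepsilon\le b$, (A.17) holds, and $\varepsilon\ge cL^2/(\sqrt Tq^{3/2})$.

At level $\mu$, the signs $\xi_1,\dots,\xi_T$ of a firm's observations have density $\prod_t(1+\mu\xi_t)$ relative to the uniform law. By orthogonality and moment matching, the squared $L^2$ distance between the two mixture densities is at most

$$4\sum_{j=q+1}^T\binom Tjb^{2j}\le4\sum_{j>q}e^{-2j}\le e^{-2q}.$$

The distance is zero if $q=T$. In either case, the total variation distance between the two $N$-firm laws is at most $e^{-2}/2$.

*Step 4: step paths.* Take $k=\lfloor T/\ell\rfloor$ intervals with lengths in $[\ell,2\ell)$, and set

$$q=2\ell,\qquad b=\frac12,\qquad\varepsilon=\frac{3L}{128\,\ell^2k}.$$

Since $T/2\le\ell k\le T$ and $L\le T$, we have $cL/(T\ell)\le\varepsilon\le b$. The second bound in (A.16) gives (A.17). Within an interval, the probability of any sign pattern is a polynomial in the level of degree less than $q$. The two populations therefore have the same observable law.

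Part 2 follows by choosing whichever gives the larger $\varepsilon$: this construction, or Step 3 with $q=T$.

*Step 5: part 1.* Use whichever of Steps 3 and 4 has the larger $\varepsilon$, so that $\sigma\varepsilon\ge c\,r_\sigma$. By Chebyshev's inequality, the realized paths violate Assumption 2.2 with probability at most $12/(\delta N)\le0.1$ in either population.

Suppose an estimator had $P(|\check\alpha-\alpha_0|\ge\sigma\varepsilon/2)<1/4$ throughout the model. It would give a test between the populations whose two error probabilities sum to at most $0.7$. The total variation bound requires that sum to be at least $1-e^{-2}/2>0.9$, a contradiction. When $\ell=T$, both constructions have constant paths. ∎

### Proof of Theorem 4.3

Let $T_1=\lfloor T/3\rfloor\ge T/5$, and let $B=C_3\sigma$ for a large absolute constant $C_3$. Apply Section 3 to periods $2T_1+1,\dots,3T_1$ with $\ell=T_1$, making two changes. Set $\bar a=\tilde\alpha+\rho+\Delta$. Replace $\Psi_i(a)$ by $\pi_i(a)\Psi_i(a)$, where $\pi_i(a)$ indicates that at least $T_1$ of the firm's first $2T_1$ residuals are at least $a-2B$.

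Fix $a\ge\alpha_0$ and put $d=a-\alpha_0+u_i$. If $d\le5B$, Lemma 4.4 holds conditionally on the preceding firms and the first $2T_1$ periods. If also $d\le\Delta\le B$, Markov's inequality gives $\mathbb E_i(1-\pi_i)\le2\sigma^2/B^2\le0.01$.

Now let $d>5B$. A residual can reach $a-2B$ only if $v_{it}\ge d/2$. A union bound over subsets of the first $2T_1$ periods, followed by successive conditioning, gives

$$\mathbb E_i\pi_i\le(16\sigma^2/d^2)^{T_1}.$$

Write $W_t=\kappa(a-\tilde y_{it})$. Multiplying (2.2) by $z^t$ shows by induction that $|z^nD|\le\prod_{t\in I_j}(3+|W_t|)$ on block $j$. By (A.4), $|z^nD(\lambda;\mathbf 0)|\ge1/3$. Thus $|M_i|\le\prod_t(3+|W_t|)$ for every admissible $\gamma$, the product being over the $T_1$ periods used. The residue argument in (A.14), applied pathwise, gives $|\Psi_i|\le2\prod_t(3+|W_t|)$.

Each factor has conditional second moment at most $(3+\kappa d+\kappa\sigma)^2\le(d/B)^2$. Therefore

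$$\mathbb E_i(\pi_i\Psi_i^2)\le4(16\sigma^2/B^2)^{T_1}\le(\delta/16)^2$$

for large enough $C_3$, because $T_1\ge L/5$.

It follows that $N^{-1}\sum_i\mathbb E_i(\pi_i\Psi_i)$ is at least $(0.99\cdot0.9-1/16)\delta\ge3\delta/4$ for $a\in[\alpha_0,\alpha_0+\Delta]$. It is at most $\delta/16$ for $a>\alpha_0+h$. All second moments are at most $CN^{1/8}$. Steps 1, 2 and 4 of the proof of Theorem 4.1 now apply, with the same union bound and $a_{\max}=\alpha_0+2\rho+\Delta$. By (3.1), $h$ has the stated order. ∎

### Proof of Corollary 5.1

Cut each record into windows of length $T'=\max\{1,\lfloor H/3\rfloor\}\ge H/5$, discard the remainder, and treat each window as a firm. The number $N'$ of windows lies between $NT/H$ and $NT/T'$.

An efficient run of length $k\ge H$ contains at least $k/(3T')$ whole windows. Hence at least a share $\delta/3$ of the windows is efficient. The new panel satisfies Assumption 2.1, and Assumption 2.3 with $\min\{\ell,T'\}$ in place of $\ell$. Theorem 4.1 gives the upper bound.

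For the lower bound, take the models in the proof of Theorem 4.2 with $NT/H$ firms and $H$ periods, and concatenate the records in groups of $T/H$. The resulting paths are constant on intervals of length at least $\ell$, so they are $\ell$-persistent. Each efficient record lies in an efficient run of length at least $H$. Concatenation does not change the information in the data, so the lower bound carries over. ∎

### Proof of Corollary 5.2

On $\mathcal E$,

$$\sqrt T\max_i|\hat u_i-u_i^{\rm or}|\le\sqrt T|\hat\alpha-\alpha_0|+\sigma N^{-1/4}.$$

Since $\sqrt T\,r(N,T,1,\delta)=O((\log N)^{-3/2}+T^{-1/2})$, Theorem 4.1 gives the first claim. The second follows from $u_i^{\rm or}-\bar u_i=-T^{-1}\sum_tv_{it}$. ∎
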